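# Withdrawal Cascades in Multi-Hop HTLC Swaps with Fixed Amounts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Ackerer and Dubovitskaya showed that a party to a swap with hash time lock contracts (HTLCs) may withdraw merely because he expects the other party to withdraw later. We determine what this anticipation costs when a swap of two tokens passes through $n$ intermediaries. The amounts are fixed and publicly known. The price is a driftless geometric Brownian motion with volatility $s\le n^{-1/2}$ per hop, and an agent who has locked funds loses a fraction of their value if the swap fails. Under a regularity condition on these losses, we find an explicit critical value for the agents' total success premium. Below it, the success rate is exactly zero for every exchange rate and fee schedule. Above it, suitable amounts give a success rate of at least $1-n^{-6}$. The value is determined up to a factor $1\pm\varepsilon$, an additive $O_\varepsilon(s\sqrt{n\ln(n/s)})$, and the initiator's own loss. For a common loss $\ell$ with $s\ln(n/s)/n\ll\ell\ll s$, each hop costs an explicit multiple of $\sqrt{s\ell}$. The critical premium then exceeds both the total loss and the typical price movement by an unbounded factor. We also examine collateral and adjustable amounts.

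## I. Introduction

### A. Background

In an HTLC swap, Alice locks Token$_a$ under the hash of a secret, and Bob locks Token$_b$ under the same hash. Alice completes the exchange by revealing the secret. If either stops, the locked funds are returned after a timeout.

Xu, Ackerer and Dubovitskaya [1] solve this game for impatient agents who face a random price and earn a *success premium* when the swap completes. They find that Bob continues only on an interval of prices. The lower end of the interval is the less obvious one. At a low price Bob would like to trade, but he expects Alice to stop and does not want his token locked in vain. Their numerical study raises the success rate by tuning the exchange rate, adding collateral, and letting Bob adjust his amount.

In payment networks [2], [3], further agents stand between Alice and Bob. Each of these *relays* receives a token on one ledger and forwards the same token on another, so he has no stake in the exchange rate. He does share Bob's reason to avoid a swap that is likely to fail. Each such withdrawal makes the swap less attractive to the previous relay. We ask how far this cascade travels, and how well the best exchange rate and fees can contain it.

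### B. Contributions

We extend the game of [1] to a route with $n$ intermediaries. All results use the assumptions of Section III-A, including public terms, bounded total variance, and losses that decrease regularly along the route.

1. **Matching bounds.** For fixed amounts, we give an explicit premium below which no terms have a positive success rate. We also construct terms that attain this premium, up to the errors stated in the abstract (Theorem 1).
2. **Size of the effect.** When losses are small relative to volatility and the route is long enough, the cost of a hop is proportional to the geometric mean of the two (Corollary 1). With the discounting of [1] and fast ledgers, volatility can prevent a long swap even though the price movement during the swap tends to zero (Corollary 2).
3. **Remedies.** Small deposits by the relays, held by a trusted contract, remove the cascade. If Bob is the last intermediary, deposits by Alice and Bob must make up essentially the whole shortfall in premium to reach success rate $1/2$. If Bob is the first intermediary, the lower bound survives his adjusting his amount (Section IV).

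## II. Related work

Han et al. [4] treat the initiator's position as an American option. Mazumdar [5] adds delays and malicious types to the model of [1], and Dubovitskaya et al. [6] analyze packetized payments. These analyses concern two agents.

Herlihy [7] and Clark et al. [8] study multi-party swaps with preferences that do not change during the protocol. Xue and Herlihy [9], and also [5], compensate the victims of a withdrawal in multi-party swaps. Our lower bound measures the cost of doing without such compensation. Mazumdar et al. [10] show that a relay forwards a payment when the probability of griefing is below a threshold determined by his fee and loss. Our rule (3) has the same form. Their probability is an exogenous belief, whereas ours results from the decisions of all later agents.

Anticipatory cascades are known in other settings. The closest model is that of Alaei et al. [11], where crowdfunding backers pledge only if success is likely enough and the outcomes are bimodal. Cutoffs that propagate through a randomly moving state appear in models of debt runs [12] and of money [13]. Winter [14] studies success-contingent rewards for agents who act in sequence. We are not aware of an earlier determination of the critical premium for a swap route. Our probabilistic tools are classical [15]–[18].

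## III. A game-theoretic analysis

### A. Basic setup

Alice is agent $0$, and the intermediaries are agents $1,\dots,n$. Agent $p$ is Bob, and the other intermediaries are relays. A relay $k$ is *upstream* if $k<p$ and *downstream* if $k>p$. We assume the following.

1. Agent $k$ is to lock an amount $x_k>0$ for agent $k+1$, and agent $n$ locks for Alice. The locks with $k<p$ are in Token$_a$, and the rest are in Token$_b$. The amounts are fixed in advance, and they and all parameters are common knowledge.
2. Every ledger confirms in time $\tau$. If all earlier agents have locked, agent $k$ chooses *cont* or *stop* at time $k\tau$. At time $(n+1)\tau$ Alice chooses whether to reveal the secret. If she does, every agent claims his incoming lock.
3. The price of Token$_b$ in Token$_a$ is a publicly observed driftless geometric Brownian motion with volatility $\sigma$ and initial value $1$. Put $s=\sigma\sqrt\tau$. We write the price at time $k\tau$ as $M_k=e^{sX_k}$, so $X$ has independent $N(-s/2,1)$ steps.
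4. Let $V_k=x_k$ for $0\le k<p$, let $V_k=x_kM_{n+1}$ for $k\ge p$, and let $V_{-1}=V_n$. Agent $k$ maximizes the expectation of the payoff in Table I, where $\beta_k\in\mathbb R$ and $0<\ell_k<1$. An indifferent agent continues.
5. We have $n\ge4$ and $ns^2\le1$. The losses satisfy $\ell_1\ge\dots\ge\ell_n$ and $\ell_{\lceil n/2\rceil}\ge\ell_1/2$.

**Table I. Payoff of agent $k$.**

| Outcome | Payoff |
|---|---|
| He does not lock | $V_k$ |
| He locks and the swap succeeds | $e^{\beta_k}V_{k-1}$ |
| He locks and the swap fails | $(1-\ell_k)V_k$ |

As in [1], the *success rate* $SR$ is the probability of completion once Alice has locked. Put

$$\Lambda=\sum_{k=0}^n\beta_k,\qquad \lambda=-\ln(1-\ell_0),\qquad L=\ln\frac ns,\qquad \Delta=s\sqrt{nL}.$$

We call $\Lambda$ the *total premium*. Without volatility, $\Lambda\ge0$ would suffice for certain success. Up to a logarithmic factor, $\Delta$ is the price movement during the swap. Assumption 5 gives $s\le1/2$ and $L\ge\ln8>2$.

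### B. Decision timeline

The utilities of [1] have the form of Table I. Let agent $k$ have success premium $\alpha_k$, let $r>0$ be the discount rate, and let the secret travel back one hop in time $\kappa\tau$, where $0\le\kappa<1$. With zero waiting time, lock $k$ expires at $(n+2)\tau+(n-k)\kappa\tau$, and a refund takes a further $\tau$. Writing $\bar r=(1+\kappa)r$, we obtain

$$\ell_k=1-e^{-3r\tau-(n-k)\bar r\tau}\quad(k\ge0),\qquad \beta_k=\ln(1+\alpha_k)-(2+\kappa)r\tau-(n-k)\bar r\tau\quad(k\ge1),\tag{1}$$

and $\beta_0=\ln(1+\alpha_0)-(n+2)r\tau$. For $n=1$ this is the game of [1] with zero drift, equal confirmation times and equal discount rates.

The losses in (1) are positive, decreasing and concave in $k$, so they meet the conditions of Assumption 5. So does a constant loss, such as a proportional refund charge.

### C. Backward induction

Each decision depends only on the current value of $X$.

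**Alice.** She reveals the secret exactly when $X_{n+1}\ge A$, where

$$sA=\ln(x_0/x_n)-\beta_0-\lambda.$$

**Bob.** Put $sB=\beta_p+\ln(x_{p-1}/x_p)$, and let $S$ be the event that all later agents continue. His gain from continuing is

$$x_p\,\mathbb E\big[(e^{sB}-M_{n+1})\mathbf 1_S-\ell_pM_{n+1}\mathbf 1_{S^c}\,\big|\,X_p\big].\tag{2}$$

**Relays.** Let $\mathbb P^b$ have density $M_{n+1}$ with respect to the true law $\mathbb P$. Under $\mathbb P^b$ the steps of $X$ are $N(s/2,1)$. Let $u_k(x)$ be the probability that all agents after $k$ continue, given $X_k=x$. We compute it under $\mathbb P$ for an upstream relay and under $\mathbb P^b$ for a downstream relay. It is continuous, being a Gaussian convolution, and it is less than $1$.

Call $g_k=\beta_k+\ln(x_{k-1}/x_k)$ the *fee* of relay $k$. He continues exactly when $u_ke^{g_k}+(1-u_k)(1-\ell_k)\ge1$. If $g_k\le0$, he never does. Otherwise put

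$$G_\ell(t)=\ln(1-\ell+\ell e^t),$$

and define $t_k>0$ by $g_k=G_{\ell_k}(t_k)$. Then

$$\text{relay }k\text{ continues}\iff u_k(X_k)\ge e^{-t_k}.\tag{3}$$

The function $G_\ell(t)$ is increasing, convex and $1$-Lipschitz in $t$. For $t\ge0$ it is nondecreasing in $\ell$.

The definitions telescope to

$$s(B-A)+\sum_{k\text{ relay}}g_k=\Lambda+\lambda.\tag{4}$$

Conversely, any $A$, $B$ and fees that satisfy (4) arise from some amounts. Choosing the amounts therefore means dividing a fixed budget between the price margin $s(B-A)$ and the fees.

**Lemma 1.** *Suppose Bob continues at some price. Then each downstream relay $k$ continues exactly on a half-line $[b_k,\infty)$. With $b_{n+1}=A$ and $A^*=\max_{p<k\le n+1}b_k$, we have $A\le A^*\le B$. Moreover, Bob continues only if $X_p\le B$.*

*Proof.* Every downstream relay continues somewhere, since otherwise (2) is negative. By backward induction, $u_k$ is nondecreasing and tends to $0$ at $-\infty$, which gives the half-lines.

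Staying above the cutoffs is at least as likely under $\mathbb P^b$ as under $\mathbb P$. Conditioning on the path up to time $k$ therefore gives

$$\mathbb E[M_{n+1}\mathbf 1_S\mid X_p]\ge\mathbb E[M_k\mathbf 1_S\mid X_p]\qquad(p\le k\le n+1).$$

On $S$ we have $M_k\ge e^{sb_k}$ for $k>p$. Hence (2) is negative if some $b_k>B$. Taking $k=p$ shows that it is also negative if $X_p>B$. ∎

### D. Success rate

Let $Z_j$ be a random walk from $0$ with standard normal steps. For $v>0$, put

$$\theta(v)=\mathbb P(Z_j\le vj\text{ for all }j\ge1).$$

With $\Phi$ the standard normal distribution function, Spitzer's identity [15] and the expansion of Chang and Peres [16] give

$$\theta(v)=\exp\Big(-\sum_{j\ge1}\frac{\Phi(-v\sqrt j)}{j}\Big),\qquad \theta(v)\sim\sqrt2\,v\quad(v\to0).\tag{5}$$

Both statements can be found in [17, Eq. (3.1) and Theorem 1]. In particular, $\theta$ is continuous and strictly increasing. For $d\in\{1,2\}$ define

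$$\gamma_d(\ell)=\min_{v>0}\Big\{dsv+\ln\Big(1-\ell+\frac{\ell}{\theta(v)}\Big)\Big\},\qquad \Gamma=\sum_{k=1}^{p-1}\gamma_2(\ell_k)+\sum_{k=p+1}^n\gamma_1(\ell_k).\tag{6}$$

To interpret (6), suppose that an edge of the continuation region moves outward by $v$ at each hop. A relay on that edge sees a success probability of about $\theta(v)$, and the logarithm is the fee that makes him accept it. The moving edge uses up $sv$ of the price margin per hop. The region has two edges upstream and one downstream.

**Theorem 1.** *Under Assumptions 1–5, for every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that:*

*(i) If $\Lambda+\lambda<(1-\varepsilon)\Gamma-C_\varepsilon\Delta$, then $SR=0$ for every choice of amounts.*

*(ii) If $\Lambda\ge(1+\varepsilon)\Gamma+C_\varepsilon\Delta$, then for some amounts Alice starts the swap and $SR\ge1-n^{-6}$.*

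We first record some estimates. The maximal inequality for the martingale $e^{2vZ_j-2v^2j}$ gives

$$\mathbb P(Z_j>y+vj\text{ for some }j)\le e^{-2vy}\qquad(v,y>0).\tag{7}$$

Requiring $Z_1\le-1$ and then applying (7) yields $\theta(v)\ge\Phi(-1)(1-e^{-2v})$. Hence

$$\theta(1/n)\ge1/(7n).\tag{8}$$

Put $\bar\gamma=\gamma_2(\ell_1)$, which bounds every term of $\Gamma$. Then

$$\bar\gamma\le4s\sqrt L\le4,\qquad \Gamma\le n\bar\gamma\le16\Gamma.\tag{9}$$

For the first pair of bounds, take $v=\sqrt{2L}$. Then $1-\theta(v)\le\sum_{j\ge1}(s/n)^j$, so $-\ln\theta(v)\le s$. Also $s^2L\le s^2\ln s^{-3}<1$. For the last bound, at least $n/4$ relays have $\ell_k\ge\ell_1/2$. Each contributes at least $\gamma_1(\ell_1/2)\ge\gamma_1(\ell_1)/2\ge\bar\gamma/4$.

Below, $C_\varepsilon$ may change from line to line.

### E. The lower bound

The fees may vary arbitrarily along the route, so the edges of the continuation region need not be monotone. We show by convexity that such irregularity gives no first-order saving. Put

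$$\Psi(y_1,\dots,y_m)=-\ln\mathbb P(Z_j\le y_j\text{ for }1\le j\le m).$$

This function is nonincreasing in each argument. It is convex by Prékopa's theorem [18], according to which the distribution function of a log-concave density on $\mathbb R^m$ is log-concave. We also use the Gaussian tail bound in the form

$$\mathbb P(Z_j\le y)\ge e^{-t}\ \Longrightarrow\ y\ge-\sqrt{2jt}.\tag{10}$$

**Lemma 2.** *Let $d\in\{1,2\}$ and $\varepsilon\in(0,1)$. Let $J$ be a set of consecutively numbered relays with positive fees that sum to at most $4n$. Suppose that numbers $H\ge0$ and $h_k\ge0$, for $k\in J$, satisfy*

*(a) $t_k\ge\Psi(h_{k+1}-h_k,\dots,h_{k+m}-h_k)$ whenever $m\ge1$ and $k,k+m\in J$;*

*(b) $h_k\le H+\sqrt{2nt_k}$ for all $k\in J$.*

*Then*

$$dsH+\sum_{k\in J}g_k\ \ge\ \sum_{k\in J}\gamma_d(\ell_k)-\varepsilon n\bar\gamma-C_\varepsilon\Delta.$$

*Proof. Step 1: removing negligible losses.* If $\ell_k<s/n^2$, then the choice $v=1/n$ and (8) give $\gamma_d(\ell_k)\le9s/n$. Such relays form a final segment of $J$, and we discard them at a total cost of at most $9s$. Each remaining relay has $t_k\le g_k+\ln(1/\ell_k)\le g_k+2L$. Hence $\sum_Jt_k\le4nL$.

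*Step 2: extracting a monotone part.* Put

$$f_k=\min\Big(H,\ \min_{i\in J,\,i\ge k}h_i\Big),\qquad e_k=h_k-f_k.$$

The sequence $f$ is nondecreasing and lies in $[0,H]$. By (a) and (10), $h_k\le h_i+\sqrt{2nt_k}$ for $i>k$. Together with (b), this gives $0\le e_k\le\sqrt{2nt_k}$. By the Cauchy–Schwarz inequality,

$$\sum_Je_k\le3n\sqrt{nL}.\tag{11}$$

*Step 3: averaging over a block.* Let $q=\lceil3/\varepsilon\rceil$, $m=\lceil n/q^2\rceil$, $N=qm$ and $N'=N-2m$. Starting from the left, cut $J$ into blocks of $N$ indices, leaving fewer than $N$ over.

Fix a block $I=\{i+1,\dots,i+N\}$. Let $w$ be the convolution of the indicator of $\{i+1,\dots,i+N'\}$ with the uniform distribution on $\{0,\dots,m-1\}$. Then $0\le w_k\le1$, $\sum_kw_k=N'$, and $|w_k-w_{k-1}|\le1/m$. If $w_k>0$, both $k$ and $k+m$ lie in $I$. For $1\le j\le m$,

$$\sum_kw_k(f_{k+j}-f_k)\le j(f_{i+N}-f_{i+1}),$$

$$\sum_kw_k(e_{k+j}-e_k)=\sum_{k\in I}(w_{k-j}-w_k)e_k\le\frac jm\sum_{k\in I}e_k.$$

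Define $v_I\ge0$ by

$$N'v_I=f_{i+N}-f_{i+1}+\frac1m\sum_{k\in I}e_k.$$

The $w$-average of $h_{k+j}-h_k$ is then at most $jv_I$. Let $\bar t$ be the $w$-average of $t_k$. By (a), Jensen's inequality and the monotonicity of $\Psi$,

$$\bar t\ge\Psi(v_I,2v_I,\dots,mv_I).$$

*Step 4: passing to an infinite horizon.* Put $\delta=\sqrt{L/m}$. Suppose that $Z_j\le v_Ij$ for $j\le m$ and that $Z_{m+j}-Z_m\le\delta m+\delta j$ for all $j\ge1$. Then $Z_j\le(v_I+\delta)j$ for all $j$. By independence and (7),

$$\theta(v_I+\delta)\ge e^{-\bar t}\big(1-(s/n)^2\big).$$

Thus $\bar t\ge-\ln\theta(v_I+\delta)-s/n$. Let $\ell_I$ be the last, and so the smallest, loss in the block. The properties of $G$ and definition (6) give

$$\sum_{k\in I}g_k\ge\sum_kw_kG_{\ell_I}(t_k)\ge N'G_{\ell_I}(\bar t)\ge N'\Big(\gamma_d(\ell_I)-ds(v_I+\delta)-\frac sn\Big).\tag{12}$$

*Step 5: summing over the blocks.* By (11), $\sum_IN'v_I\le H+3q^2\sqrt{nL}$. Also $n\delta\le q\sqrt{nL}$. Since $\ell_I$ bounds every later loss, $N\gamma_d(\ell_I)$ bounds the sum of $\gamma_d(\ell_k)$ over the next block, or over the leftover indices. Therefore

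$$\sum_IN'\gamma_d(\ell_I)\ge\sum_J\gamma_d(\ell_k)-N\bar\gamma-\frac{2n}{q}\bar\gamma\ge\sum_J\gamma_d(\ell_k)-\varepsilon n\bar\gamma-q\bar\gamma.$$

This also holds if there is no block. By (9), $\bar\gamma\le2\Delta$, so summing (12) proves the lemma. ∎

*Proof of Theorem 1(i).* Suppose $SR>0$. Then every intermediary continues somewhere, so all fees are positive and Lemma 1 applies. We may assume $\Lambda+\lambda\le\Gamma$. Since $B\ge A$, (4) and (9) show that the fees sum to at most $4n$.

*Downstream relays.* Put $h_k=A^*-b_k+ks/2$ for $p<k\le n+1$, and $H=h_{n+1}$. Starting from $X_k=b_k$, we can write $X_{k+j}=b_k+js/2-Z_j$ under $\mathbb P^b$. Success requires $Z_j\le h_{k+j}-h_k$ for $1\le j\le n+1-k$. Since $u_k(b_k)\ge e^{-t_k}$, condition (a) holds, and (10) gives (b). Lemma 2 with $d=1$, together with $(n+1)s^2\le2\Delta$, yields

$$s(A^*-A)+\sum_{k=p+1}^ng_k\ge\sum_{k=p+1}^n\gamma_1(\ell_k)-\varepsilon n\bar\gamma-C_\varepsilon\Delta.\tag{13}$$

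*Upstream relays.* Success requires $X_p\le B$, and it requires $X_i\ge A^*$ at an index $i$ attaining the maximum $A^*$. So for $k<p$ the function $u_k$ tends to $0$ at both ends of the line, and relay $k$ continues on a compact set. Let $b_k\le b_k'$ be its smallest and largest points. Applying (3) at these two points gives, for $k+m<p$,

$$t_k\ge\Psi\big((b'_{k+j}-b'_k+js/2)_{j\le m}\big),\qquad t_k\ge\Psi\big((b_k-b_{k+j}+js/2)_{j\le m}\big).$$

Here $js/2$ bounds the drift in either direction. Put

$$h_k=\frac{b_k'-b_k+ks}{2},\qquad H=\frac{B-A^*+(n+1)s}{2}.$$

Averaging the two inequalities gives (a), by convexity of $\Psi$. By (10),

$$b_k'\le B+(p-k)s/2+\sqrt{2nt_k},\qquad b_k\ge A^*-\sqrt{2nt_k},$$

which gives (b). Lemma 2 with $d=2$ yields

$$s(B-A^*)+\sum_{k=1}^{p-1}g_k\ge\sum_{k=1}^{p-1}\gamma_2(\ell_k)-\varepsilon n\bar\gamma-C_\varepsilon\Delta.\tag{14}$$

Add (13) and (14), and use (4) and (9). This gives $\Lambda+\lambda\ge(1-32\varepsilon)\Gamma-C_\varepsilon\Delta$. Replacing $\varepsilon$ by $\varepsilon/32$ completes the proof. ∎

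### F. Amounts that attain the bound

Put $D=5\sqrt{nL}$ and $\eta=(s/n)^6$. Call the path *quiet from $k$* if $|X_i-X_k|\le D$ for $k\le i\le n+1$. The accumulated drift is at most $(n+1)s/2\le\sqrt{nL}$. By the Gaussian maximal inequality, under either measure the path fails to be quiet from $k$ with probability at most

$$2\exp\Big(-\frac{16nL}{2(n+1)}\Big)\le\eta.$$

Note also that $(1-\eta)e^s>1$.

*Proof of Theorem 1(ii).* Let $d_i=2$ for $i<p$ and $d_i=1$ for $i\ge p$. For each relay $k$, let $v_k$ be the smallest minimizer in the definition of $\gamma_{d_k}(\ell_k)$. Then $sv_k\le\bar\gamma$.

If $\ell>\ell'$, the difference $G_\ell(t)-G_{\ell'}(t)$ is strictly increasing in $t$. Adding the two optimality inequalities shows that the minimizer for $\ell$ is at least the minimizer for $\ell'$. So $v_k$ is nonincreasing among the upstream relays, and also among the downstream relays.

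*The terms.* Put $m=\lceil\varepsilon n\rceil$ and $\delta=D/m\ge1/n$. Let $\hat v_i$ be the largest $v_k$ over relays with $i-m<k\le i$, or $0$ if there is none. Define

$$h_1=D,\qquad h_{i+1}=h_i+\hat v_i+\delta+s/2+D\,\mathbf 1_{\{i=p\}}\quad(1\le i\le n).$$

Set $B=h_p+1$, and choose the fees so that $e^{-t_k}=\theta(v_k+\delta)-\eta$. This is positive by (8). Equation (4) then fixes $A$. We have $A\le-h_{n+1}-\lambda/s$ provided that

$$\Lambda\ge s(h_{n+1}+h_p+1)+\sum_{k\text{ relay}}g_k.\tag{15}$$

*The cost.* By (8) and the Lipschitz property of $G$, we have $g_k\le G_{\ell_k}(-\ln\theta(v_k))+14n\eta$. Furthermore,

$$h_{n+1}+h_p=3D+\sum_{i=1}^nd_i(\hat v_i+\delta+s/2).$$

For all but at most $2m$ indices $i$, the window $(i-m,i]$ consists of relays on one side of Bob. For these indices, $d_i\hat v_i=d_{i-m+1}v_{i-m+1}$. Hence $s\sum_id_i\hat v_i\le\sum_kd_ksv_k+4m\bar\gamma$. The right side of (15) is therefore at most

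$$\Gamma+4m\bar\gamma+s(3D+1+2D/\varepsilon+ns)+14n^2\eta\ \le\ (1+64\varepsilon)\Gamma+C_\varepsilon\Delta.$$

After rescaling $\varepsilon$, the hypothesis of (ii) implies (15).

*The incentives.* Let $R_k=[-h_k,h_k]$ for $1\le k\le p$, and $R_k=[-h_k,\infty)$ for $p<k\le n+1$. We show by backward induction that the agent moving at step $k$ continues throughout $R_k$. For $k=n+1$ this follows from $A\le-h_{n+1}$.

Consider a relay $k$ at $x\in R_k$, and suppose first that $x\le0$ or $k>p$. Under $\mathbb P$, write $X_{k+j}=x-js/2-Z_j$. With probability at least $\theta(v_k+\delta)-\eta$, the path is quiet from $k$ and $Z_j\le(v_k+\delta)j$ for all $j$. On this event:

- For $j\le m$ we have $X_{k+j}\ge-h_{k+j}$, since $\hat v_i\ge v_k$ for $k\le i<k+m$.
- For $j>m$ the same bound holds, since $h_{k+j}\ge h_k+m\delta=h_k+D$.
- If $k<p$, then $X_{k+j}\le D\le h_{k+j}$, so the upper edge is respected too.

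For an upstream relay with $x>0$, exchange the two edges; the drift is then favorable. For a downstream relay, passing to $\mathbb P^b$ only raises the probability of staying in the half-lines. In every case $u_k(x)\ge e^{-t_k}$, so the relay continues.

Now consider Bob at $X_p\in R_p$. A path that is quiet from $p$ leads to success, because $h_{p+1}\ge h_p+D$. His expected payoff from continuing is thus at least $(1-\eta)x_pe^{sB}\ge(1-\eta)e^sx_pM_p>x_pM_p$. This completes the induction.

Finally, a path that is quiet from $0$ stays in every $R_k$, so $SR\ge1-\eta$. On such a path Alice receives $x_0e^{-\lambda+s(X_{n+1}-A)}\ge x_0e^{sD}\ge x_0e^s$, since $h_{n+1}\ge2D$. She therefore starts the swap. ∎

### G. Dependence on the parameters

Along a sequence of instances with $\Delta+\lambda=o(\Gamma)$, Theorem 1 locates the transition at $\Lambda=(1+o(1))\Gamma$. We then call $\Gamma$ the *critical premium*.

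**Corollary 1 (constant loss).** *Let $\ell_0=\dots=\ell_n=\ell$. If $\ell/s\to0$ and $n\ell/(sL)\to\infty$, the critical premium is*

$$(1+o(1))\,2^{3/4}\sqrt{s\ell}\,\big(\sqrt2\,(p-1)+n-p\big).$$

*Both $n\ell$ and $\Delta$ are of smaller order.*

*Proof.* Take $v=2^{-1/4}\sqrt{\ell/(ds)}$ in (6). By (5), $\gamma_d(\ell)\le(1+o(1))2^{3/4}\sqrt{ds\ell}$. Hence, at a minimizer, both $v$ and the logarithmic term tend to $0$. The objective there is $dsv+(1+o(1))\ell/(\sqrt2v)$, and the arithmetic–geometric mean inequality gives the matching lower bound. Finally, $n\ell/\Gamma=O(\sqrt{\ell/s})$, $\Delta/\Gamma=O(\sqrt{sL/(n\ell)})$, and $\lambda\sim\ell$. ∎

For example, take $s=1/n$ and $\ell=n^{-3/2}$. The total loss and the standard deviation of the log price are both of order $n^{-1/2}$, but the critical premium is of order $n^{-1/4}$.

**Corollary 2 (fast ledgers).** *Use the parameters (1), with $\alpha_k=0$ for the relays. Fix $\sigma$, $r$, $\kappa$ and $a=\ln((1+\alpha_0)(1+\alpha_p))$. Let $\tau\to0$, $n\sqrt\tau\to y>0$ and $p/n\to\rho$. Put*

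$$\varphi_d(z)=\inf_{v>0}\Big\{dv+\frac z{\theta(v)}\Big\},\qquad F=\sigma y\int_0^1\varphi_{d(\xi)}\Big(\frac{(1-\xi)\bar ry}{\sigma}\Big)\,d\xi,$$

*where $d(\xi)=2$ for $\xi<\rho$ and $d(\xi)=1$ otherwise. If $a<F$, then eventually $SR=0$ for all amounts. If $a>F$, there are amounts for which Alice eventually starts and $SR\to1$.*

*Proof.* The quantities $ns^2$, $\Delta$ and $\lambda$ tend to $0$. Also $ns\to\sigma y$ and $\Lambda\to a-\bar ry^2/2$. Uniformly in $k$, we have $\ell_k/s=(1-k/n)\bar ry/\sigma+o(1)$.

For bounded $\ell/s$, the inequality $\ln(1+x)\le x$ gives $\gamma_d(\ell)\le s\varphi_d(\ell/s)-\ell=O(s)$. The logarithmic term at a minimizer is therefore $O(s)$, and linearizing it gives

$$\gamma_d(\ell)=s\varphi_d(\ell/s)-\ell+O(s^2).$$

The function $\varphi_d$ is concave, and it is continuous at $0$ by (5). Riemann summation gives $\Gamma\to F-\bar ry^2/2$. Now apply Theorem 1. ∎

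Without volatility, the corresponding boundary is $a=\bar ry^2/2$. Since $\varphi_d(z)>z$ for $z>0$, we have $F>\bar ry^2/2$. For small $y$, $F$ is of order $\sqrt{\sigma\bar r}\,y^{3/2}$. Between the two boundaries the swap is impossible, although the price movement $\sigma\sqrt{n\tau}$ tends to zero.

## IV. Model extension

We now consider the two remedies studied in [1].

### A. Collateral

As in [1], a trusted contract collects the deposits before the swap. We neglect their time cost.

**Proposition 1 (deposits by the relays).** *Let each relay $k$ deposit $\ell_kx_k$ of the token he forwards. The deposit is destroyed if he stops at his turn and returned otherwise. If $\Lambda\ge16\Delta$, there are amounts for which Alice starts, $SR\ge1-n^{-6}$, and no agent loses in expectation.*

*Proof.* Set every fee to $2\eta$, and set $B=D+1$. Since $s(3D+1)+2n\eta\le16\Delta$, equation (4) gives $A\le-2D-\lambda/s$.

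Stopping now pays a relay $(1-\ell_k)V_k$, so he always continues. As in Section III-F, Bob continues when $|X_p|\le D$, every path that is quiet from $0$ succeeds, and Alice starts. The expected payoff of relay $k$ is at least $e^{2\eta}(1-\eta)\mathbb EV_k\ge\mathbb EV_k$. Bob can stop at no cost, so he does not lose either. ∎

In the scheme of [1], it is Alice and Bob who deposit. Each posts $Q$ Token$_a$. Whichever of them stops after the swap has begun forfeits the deposit to the other. If a relay stops, both deposits are returned.

**Proposition 2 (deposits by Alice and Bob).** *Let $p=n$, $c_A=Q/((1-\ell_0)x_0)<1$ and $c_B=Q/(x_ne^{sB})$. If $SR\ge1/2$, then for every $\varepsilon\in(0,1)$,*

$$\Lambda+\lambda+\ln\frac{1+4c_B}{1-c_A}\ge(1-\varepsilon)\Gamma-C_\varepsilon\Delta.$$

*Proof.* Alice's cutoff becomes $A'=A+s^{-1}\ln(1-c_A)$. Put $B'=B+s^{-1}\ln(1+4c_B)$. By the inequality in the proof of Lemma 1, Bob's gain from continuing is at most

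$$\mathbb P(S\mid X_n)\,x_n(e^{sB}-M_n)+2Q.$$

We have $\mathbb P(S\mid X_n)\ge1/2$ exactly when $X_n\ge A'+s/2$. At such prices Bob continues only if $X_n\le B'$. Since $SR\ge1/2$, he continues at one of them. So $B'\ge A'+s/2$, and he never continues above $B'$. The relays' rule is unchanged, and the upstream part of the proof of Theorem 1(i) applies with $A'$ and $B'$ in place of $A^*$ and $B$. ∎

### B. Adjustable amount

Let Bob choose $x_p>0$ after seeing the price, while the downstream ratios $x_{k-1}/x_k$ stay fixed.

**Proposition 3.** *In any equilibrium with $SR>0$, for every $\varepsilon\in(0,1)$,*

$$\Lambda+\lambda\ge\sum_{k=p+1}^n\gamma_1(\ell_k)-\varepsilon\Gamma-C_\varepsilon\Delta.$$

*In particular, Theorem 1(i) still holds when $p=1$.*

*Proof.* Fix an amount that Bob locks at some price. The subgame that follows is the one with fixed amounts, and he weakly prefers it to stopping. Lemma 1 and (4) therefore hold for this amount. All upstream fees are nonnegative, since $SR>0$.

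If $\Lambda+\lambda>\Gamma$, there is nothing to prove. Otherwise (13) applies, and its left side is at most $\Lambda+\lambda$. Use (9) and rescale $\varepsilon$. ∎

We claim no such bound for the upstream relays. When Bob's amount is unrestricted, his problem is invariant under rescaling the price, which shields them from price movements.

## V. Discussion

### A. Interpretation of findings

On a long route, a price margin that covers every likely price movement is not enough. Each relay withdraws slightly before the next one would. These small shifts add up along the route, while the price moves only on the scale $s\sqrt n$. Higher fees slow the cascade, but they come from the same budget as the margin. Formula (6) gives the best compromise.

It also matters who posts collateral. Consider the regime of Corollary 1 with $p=n$, $\Gamma\to0$ and $16\Delta\le\Lambda\le\Gamma/2$. Relay deposits whose relative sizes sum to at most $n\ell=o(\Gamma)$ make success almost certain. Deposits by Alice and Bob need $c_A+c_B=\Omega(\Gamma)$ to reach success rate $1/2$. Collateral is thus far more effective when it comes from the agents who have no exchange-rate exposure.

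### B. Limitations and future work

The bounds match only when $\Gamma$ dominates $\Delta+\lambda$. We have not optimized $C_\varepsilon$, and the theorem says little about routes of a few hops.

The lower bound concerns sequential locking with given failure losses. It does not cover parallel locking or the compensation protocols of [5], [9]. It also assumes that relays know the terms and their own position. Onion routing hides some of this information, and it is open how much concealment stops the cascade. Routes with more than two tokens are also open.

## VI. Conclusion

The anticipatory withdrawal found in [1] limits what any choice of exchange rate and fees can achieve on a long HTLC route. For fixed, public amounts under Assumptions 1–5, the success rate passes from exactly zero to nearly one at a total premium of $\Gamma$, up to the errors in Theorem 1. Deposits that cover the relays' own losses reduce the sufficient premium to $16\Delta$.

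## References

[1] J. Xu, D. Ackerer, and A. Dubovitskaya, "A game-theoretic analysis of cross-chain atomic swaps with HTLCs," *IEEE ICDCS*, 2021. arXiv:2011.11325.

[2] S. Thomas and E. Schwartz, "A protocol for Interledger payments," 2015.

[3] J. Poon and T. Dryja, "The Bitcoin Lightning Network: Scalable off-chain instant payments," 2016.

[4] R. Han, H. Lin, and J. Yu, "On the optionality and fairness of atomic swaps," *ACM AFT*, 2019.

[5] S. Mazumdar, "Towards faster settlement in HTLC-based cross-chain atomic swaps," arXiv:2211.15804, 2022.

[6] A. Dubovitskaya, D. Ackerer, and J. Xu, "A game-theoretic analysis of cross-ledger swaps with packetized payments," arXiv:2103.02056, 2021.

[7] M. Herlihy, "Atomic cross-chain swaps," *ACM PODC*, 2018.

[8] E. Clark, C. Georgiou, K. Poon, and M. Chrobak, "On HTLC-based protocols for multi-party cross-chain swaps," arXiv:2403.03906, 2024.

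[9] Y. Xue and M. Herlihy, "Hedging against sore loser attacks in cross-chain transactions," *ACM PODC*, 2021.

[10] S. Mazumdar, P. Banerjee, A. Sinha, S. Ruj, and B. K. Roy, "Strategic analysis of griefing attack in Lightning Network," arXiv:2203.10533, 2022.

[11] S. Alaei, A. Malekian, and M. Mostagir, "A dynamic model of crowdfunding," *ACM EC*, 2016.

[12] Z. He and W. Xiong, "Dynamic debt runs," *Review of Financial Studies*, vol. 25, 2012.

[13] L. Araujo and B. Guimarães, "Coordination in the use of money," *Journal of Monetary Economics*, vol. 64, 2014.

[14] E. Winter, "Optimal incentives for sequential production processes," *RAND Journal of Economics*, vol. 37, 2006.

[15] F. Spitzer, "A combinatorial lemma and its application to probability theory," *Transactions of the American Mathematical Society*, vol. 82, 1956.

[16] J. T. Chang and Y. Peres, "Ladder heights, Gaussian random walks and the Riemann zeta function," *Annals of Probability*, vol. 25, 1997.

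[17] A. J. E. M. Janssen and J. S. H. van Leeuwaarden, "On Lerch's transcendent and the Gaussian random walk," *Annals of Applied Probability*, vol. 17, 2007.

[18] A. Prékopa, "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum (Szeged)*, vol. 34, 1973.
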